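# On Statistical Rates of Conditional Diffusion Transformers in High Dimension: Sparsity, Dimension Thresholds and Minimax Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study conditional diffusion transformers (DiTs) on Hölder smooth data when the dimension $D$ exceeds the logarithm of the sample size $n$. In this regime the classical rate $n^{-\beta/(2\beta+D)}$ is of constant order, and we show that it no longer describes the statistical limit. For smoothness $\beta<1$, consistent estimation in total variation is possible exactly when $\log D=o(n)$. For every fixed $a>0$ and $n^{a}\le D\le\exp(n^{1/4})$, the minimax risk is of exact order $(\log n)^{-\beta/2}$. For $\beta\ge1$, a fixed small error requires $\exp(D^{\theta+o(1)})$ samples, where $\theta=(2\lfloor\beta\rfloor-\beta)/\beta$. This is subexponential unless $\beta$ is an integer. A DiT with one single-head attention layer, trained by classifier-free score matching, attains both the rate and the exponent. The main technical result is that every function on Gaussian space that is $1$-Lipschitz in $\ell_\infty$ lies within $\epsilon$ of a polynomial with $\exp(O(\epsilon^{-2}))$ Hermite terms.

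## 1 Introduction

We determine how many samples a conditional DiT needs when the dimension is large.

Hu et al. [1] analyze in-context conditional DiTs for Hölder smooth data. Their main estimation theorems let the dimension grow: they assume $d_x=\Omega(\log N/\log\log N)$, where the resolution $N$ is a power of $n$. Their benchmark for optimality is the lower bound $n^{-\beta/(2\beta+d_x)}$ of Fu et al. [2]. That bound concerns a fixed dimension, and its constant depends on the dimension. It therefore leaves open what is achievable when the dimension exceeds $\log n$, as it does for images and videos.

We answer this question for the stronger Hölder class of [1, 2], keeping its norm. Table 1 summarizes the results.

**Table 1: Summary of results.** The error $\epsilon$ is small and fixed, and $D=d_x+d_y$ is large.

| Smoothness | Samples needed for total variation error $\epsilon$ | Guarantee for the DiT |
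|---|---|---|
| $0<\beta<1$ | $\exp(\Theta(\epsilon^{-2/\beta}))\cdot\log D$ | Exact rate $(\log n)^{-\beta/2}$ for $n^a\le D\le e^{n^{1/4}}$ |
| $\beta>1$, not an integer | $\exp(D^{\theta+o(1)})$, with $0<\theta<1$ | Optimal exponent $\theta$ |
| $\beta\in\{1,2,\dots\}$ | $\exp(D^{1+o(1)})$ | Optimal exponent $1$ |

**Contributions.**

- **Score Approximation.** We prove a dimension-free sparsity theorem for Hermite expansions, with the optimal exponent (Theorem 3.1). We then convert sparse expansions into transformer score networks (Theorem 3.3).
- **Score and Distribution Estimation.** We bound the error of the trained DiT in dimensions up to $\exp(n^{1/4})$ (Theorem 3.4). No latent subspace, manifold or sparsity is assumed.
- **Minimax Optimality.** We prove lower bounds with dimension-free constants. They give the exact rate for $\beta<1$ and the exact exponent $\theta$ for every $\beta\ge1$ (Theorem 3.5 and Corollary 3.6).

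**Organization.** Section 2 gives the setup, Section 3 the results and Section 4 a discussion. Appendix A covers related works and limitations. Appendices B–E contain the proofs.

**Notations.** The constants $c,C$ never depend on $n$ or $D$. We write $\varphi$ for the standard Gaussian density and $\Phi$ for the one-dimensional Gaussian distribution function. "Lipschitz" always refers to the $\ell_\infty$ metric, so a $1$-Lipschitz $g$ has $\|\nabla g\|_1\le1$ almost everywhere. For a function, $\|g\|$ is its $L^2$ norm under the probability measure in use, which is Gaussian by default. A *Hermite term* is a multiple of one element $H_\alpha$ of the orthonormal product Hermite basis.

## 2 Background and Preliminaries

### 2.1 Hölder Smooth Data

Write $\beta=m+\gamma$ with $m=\lfloor\beta\rfloor$. Fix $0<c_0<1<B$ and let $D=d_x+d_y\ge3$. The unconditional case $d_y=0$ is allowed.

**Assumption 2.1 (Stronger Hölder Smooth Data).** The label $y$ is uniform on $[0,1]^{d_y}$, and $p_0(x|y)=\varphi(x)f(x,y)$ on $\mathbb R^{d_x}$. The function $f$ is $C^m$, satisfies $c_0\le f\le B$, and
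$$|\partial^\alpha f|\le B\quad(|\alpha|<m),\qquad |\partial^\alpha f(z)-\partial^\alpha f(z')|\le B\|z-z'\|_\infty^\gamma\quad(|\alpha|=m).$$

This is Assumption 3.2 of [1], with the Gaussian factor normalized so that $c_0$ and $B$ can stay fixed as $D$ grows. We also regard $f$ as a function of $(x,\bar y)\in\mathbb R^D$, where $\bar y=\Phi^{-1}(y)$ coordinatewise. Norms and Hermite expansions of $f$ refer to these coordinates.

Given $n$ independent pairs $(x_0,y)$, the minimax risk is
$$\mathfrak R=\inf_{\hat P}\sup_f\ \mathbb E\,\mathbb E_y\,\mathrm{TV}\big(\hat P(\cdot|y),P_0(\cdot|y)\big).$$

### 2.2 Conditional Diffusion Model with Classifier-Free Training

The forward process is $x_t=e^{-t/2}x_0+\sigma_t\xi$, where $\sigma_t^2=1-e^{-t}$ and $\xi\sim N(0,I)$. Define
$$Q_tg(x,y)=\mathbb E\,g(e^{-t/2}x+\sigma_t\xi,y).$$
Then $p_t=\varphi\,Q_tf$. Also $Q_tH_\alpha=e^{-t|\alpha_x|/2}H_\alpha$, where $|\alpha_x|$ is the degree in $x$.

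A uniform mask $\tau\in\{0,1\}$ hides the label when $\tau=0$. Put $f^1=f$ and $f^0=\mathbb E_yf$. The true score is $-x+u^\star$, where $u^\star=\nabla_x\log Q_tf^\tau$. We fit a score $-x+u$ by minimizing the sample average of
$$\int_{t_0}^T\mathbb E_{\tau,\xi}\big\|-x_t+u(x_t,\tau\bar y,t,\tau)+\xi/\sigma_t\big\|_2^2\,dt.\tag{2.1}$$
By [3], its expectation differs by a constant from the score risk
$$\mathcal R(u)=\int_{t_0}^T\mathbb E\|u-u^\star\|_2^2\,dt.$$

Let $\hat u$ be an empirical minimizer. To sample, start from $X_0\sim N(0,I)$ and run
$$dX_s=\big[-X_s/2+\hat u(X_s,\bar y,T-s,1)\big]ds+d\mathsf B_s,$$
where $\mathsf B$ is a Brownian motion. We write $\hat P_{t_0}(\cdot|y)$ for the law of $X_{T-t_0}$.

### 2.3 Conditional Diffusion Transformer Networks

We use in-context conditioning with a fixed patch size $d\ge2$ and a size parameter $W$. The inputs $x$ and $\tau\bar y$ are clipped to $[-W,W]$ and cut into patches, with zero padding. One more patch holds $(e^{-t/2},\tau)$. Token $j$ consists of patch $j$ and its position $j$.

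**Definition 2.2 (Network Class $\mathcal T_W$).** A network consists of three maps, applied in order:

1. a token-wise ReLU network;
2. one single-head attention layer, $Z\mapsto Z+W_OW_VZ\,\mathrm{Softmax}[(W_KZ)^\top W_QZ]$;
3. a second token-wise ReLU network.

The outputs at the $x$-tokens form $u\in\mathbb R^{d_x}$. All widths and both depths are at most $W$. All parameters lie in $[-De^W,De^W]$. As in [1], the class includes an output bound, here $\sup\|u\|_1\le W$.

These networks have $O(W^3)$ parameters, whatever the number of tokens.

## 3 Statistical Limits of Conditional DiTs in High Dimension

Define
$$\lambda=\max\Big\{10,\log\frac n{\log D}\Big\},\qquad V=\min\big\{\sqrt\lambda,\ \sqrt{\log D}+\log^3\lambda\big\},\qquad\theta=\frac{m-\gamma}{\beta}.$$
Our upper rate is
$$\varepsilon=\begin{cases}\Big(\dfrac V\lambda\log\dfrac{e\lambda}{V^2}\Big)^{\beta},&\beta<1,\\[2mm]\big(D^\theta\log D/\lambda\big)^{1/2},&\beta\ge1.\end{cases}\tag{3.1}$$
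We always have $\varepsilon\ge1/\lambda$. For $\beta<1$ we have $\varepsilon\le C\lambda^{-\beta/2}$ in every dimension.

### 3.1 Score Approximation

Approximation on a grid needs exponentially many cells in $D$. We use the following theorem instead.

**Theorem 3.1 (Sparse Hermite Approximation).** Let $g:\mathbb R^D\to\mathbb R$ be $1$-Lipschitz. Let $k\ge2$ and $U=\min\{k,\sqrt{\log D}+\log^3k\}$. There is a polynomial $h$ of degree at most $k^2$, with $\|g-h\|\le C/k$, whose number of Hermite terms is at most
$$\exp\big(CkU\log(ek/U)\big)\le\exp(Ck^2).$$
The constant $C$ is absolute.

*Proof Sketch.* We write each Gaussian coordinate as a Lipschitz image of a sum of independent layers. Layer $\ell$ has spread $2^{-\ell}$ and produces the events of probability about $e^{-4^\ell}$. Only about $k2^{-\ell}$ variables of this layer interact, and each costs about $4^\ell$ in the logarithm of the number of terms. These costs sum geometrically to $O(k^2)$. See Appendix B.

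**Proposition 3.2 (Sparsity of Hölder Data).** Assume Assumption 2.1 and fix $\delta\in(0,1)$. Some partial sum $h$ of the Hermite expansion of $f$ has degree at most $\lambda^2$, has at most $e^{\delta\lambda}$ terms, and satisfies $\|f-h\|\le C_\delta\,\varepsilon$.

In the next two theorems we take $W=\lceil n^{1/40}\rceil$, $t_0=W^{-1/2}$ and $T=\log n$. These choices do not depend on $\beta$. We assume that $n$ exceeds a constant depending only on $\beta,c_0,B,d$.

**Theorem 3.3 (Conditional Score Approximation).** Assume Assumption 2.1 and $\log D\le n^{1/4}$. Then some $u\in\mathcal T_W$ has $\mathcal R(u)\le C\varepsilon^2$.

Appendix C proves Proposition 3.2 and Theorem 3.3.

### 3.2 Score Estimation and Distribution Estimation

**Theorem 3.4 (Estimation with Conditional DiTs).** Assume Assumption 2.1 and $\log D\le n^{1/4}$. The empirical minimizer $\hat u\in\mathcal T_W$ satisfies
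$$\mathbb E\,\mathcal R(\hat u)\le C\varepsilon^2,\qquad\mathbb E\,\mathbb E_y\,\mathrm{TV}\big(\hat P_{t_0}(\cdot|y),P_0(\cdot|y)\big)\le C\varepsilon.$$

The proof is in Appendix D.

### 3.3 Minimax Optimal Estimation

**Theorem 3.5 (Minimax Risk).** For all $n$ and $D$ we have $\mathfrak R\le C\varepsilon$. There is an absolute constant $C_0$ such that, if $d_y\le d_x$ and $D\ge C_0\lambda$, then
$$\mathfrak R\ge\begin{cases}c\,\Big(\dfrac{\sqrt{\min\{\lambda,\log(D/\lambda)\}}}{\lambda}\Big)^\beta,&\beta<1,\\[2mm]c\,\min\big\{1,(D^\theta/\lambda)^{\beta/2}\big\},&\beta\ge1.\end{cases}$$

**Corollary 3.6 (Exact Rate and Dimension Thresholds).** Let $d_y\le d_x$.

1. Let $\beta<1$ and $a>0$. For large $n$ and $n^a\le D\le\exp(n^{1/4})$, the minimax risk and the worst-case risk of the DiT are both of order $(\log n)^{-\beta/2}$.
2. Let $\beta<1$. As $n\to\infty$, we have $\mathfrak R\to0$ if and only if $\log D=o(n)$. For all $D\ge C_0\lambda$, the two bounds of Theorem 3.5 differ by a factor of at most $C(\log\lambda)^{4\beta}$.
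3. Let $\beta\ge1$, let $\epsilon$ be small enough, and let $D$ be large. The least sample size $n^*$ for which $\mathfrak R\le\epsilon$ satisfies
$$cD^\theta\le\log n^*\le C\epsilon^{-2}D^\theta\log D.$$
The DiT attains the upper bound.

Both results are proved in Appendix E.

**Remark 3.7 (Comparing with Existing Works).** Take $D$ of order $\log n$. Then $n^{-\beta/(2\beta+D)}$ stays bounded away from zero, while $\mathfrak R\to0$ for every non-integer $\beta$. For such $\beta$, the lower bound used in [1, 2] therefore cannot hold with a dimension-free constant.

**Remark 3.8 (Dependence on Smoothness).** The exponent $\theta$ is not monotone in $\beta$. It equals $1$ at $\beta=1$, $1/3$ at $\beta=3/2$, and $1$ at $\beta=2$. The integer part of the norm bounds each partial derivative separately. The fractional part restricts the effect of moving all coordinates at once. Consequently, the inclusions between Hölder balls have dimension-dependent constants.

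## 4 Discussion and Conclusion

The Hölder assumption used in DiT theory has more structure than its fixed-dimensional rate suggests. For $\beta<1$, it forces the density ratio to be close to a short sum of low-order interactions. Locating those interactions costs only a factor $\log D$ in the sample size. For non-integer $\beta>1$, it forces the sorted gradient entries to decay polynomially, which gives the exponent $\theta$. Score matching with a single network class exploits both effects without knowing $\beta$.

The lower bounds also limit what smoothness alone can deliver. At polynomial dimension, no estimator has a polynomial rate. Such rates require further structure, such as the latent subspace studied in [1].

# Appendix

## A Related Works and Limitations

**Statistical Theory of Diffusion Models.** Oko et al. [4] and Fu et al. [2] obtain nearly minimax rates in fixed dimension. Hu et al. [1] treat conditional DiTs, and G. Fu et al. [5] treat in-context generation with DiTs. Cole and Lu [6] avoid the curse of dimensionality by assuming that networks approximate the log density ratio efficiently. Edelman et al. [7] show that attention selects a few tokens at a cost logarithmic in the sequence length.

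**Growing Dimension.** McDonald [8] studies minimax density estimation in slowly growing dimension. Bizeul and Klartag [9] study regression for Euclidean Lipschitz functions by low-degree projection. We use such a projection for $\beta\ge1$, after Lemma C.1. Biau [10] uses influence bounds to estimate monotone functions on the Boolean cube.

**Juntas and Spectral Sparsity.** Following Friedgut [11], Austin [12] proved that $\ell_\infty$-Lipschitz functions are close to functions of boundedly many coordinates. Bouyrie [13] developed the Gaussian case further. That theorem explains qualitatively why $\beta<1$ is special. Austin's argument keeps $\exp(\tilde O(k^2))$ coordinates at accuracy $1/k$. Counting polynomials of degree $k^2$ in them gives $\exp(\tilde O(k^4))$ terms.

Theorem 3.1 gives $\exp(O(k^2))$ terms. This exponent is optimal: a bound $\exp(o(k^2))$, inserted in Appendix E.1, would contradict the lower bound of Theorem 3.5. For Boolean functions of total influence $I$, Kelman et al. [14] prove concentration on $2^{O(I\log I)}$ characters.

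Lemma B.4 adapts the weighted bootstrap for Bohnenblust–Hille inequalities. That method is due to Pellegrino and Teixeira [15], with random-splitting versions by Ivanisvili [16] and by Slote and Volberg [17]. Its polynomial constants cost a logarithm in the exponent. The layered representation in Appendix B removes that loss. Our lower bounds use continuous versions of the address functions of Boolean analysis.

**Limitations.**

- For $\beta<1$ and $D=n^{o(1)}$, a power of $\log\log n$ separates the bounds.
- For $\beta\ge1$, the factor $\log D$ and the dependence on $\epsilon$ in Corollary 3.6(3) remain undetermined.
- We analyze exact empirical minimizers and continuous-time sampling with the conditional score. We make no claim about training time or guidance extrapolation.
- The construction uses attention only for pooling. It does not separate transformers from other architectures.

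## B Proof of Theorem 3.1

All constants in this appendix are absolute.

### B.1 Auxiliary Lemmas

**Lemma B.1 (Layers).** Let $\zeta_0,\zeta_1,\dots$ be independent, where $\zeta_\ell$ has density proportional to $e^{-2^\ell|t|}$ on $[-2^\ell,2^\ell]$. Let $Z=\sum_\ell\zeta_\ell$. There is a $C$-Lipschitz map $\Psi$ with $\Psi(Z)\sim N(0,1)$.

*Proof.* We have $\operatorname{Var}\zeta_\ell\le2\cdot4^{-\ell}$, so $Z$ is well defined. It is symmetric and log-concave.

For $t\ge1$, choose $\ell$ with $2t\le2^\ell<4t$. By symmetry of the other layers,
$$\mathbb P(Z>t)\ge\tfrac12\mathbb P(\zeta_\ell>t)\ge\tfrac18e^{-4t^2}.$$
For $t\ge4$, the layers with $2^\ell\le t/4$ sum to at most $t/2$. Each other layer satisfies $\mathbb Ee^{t\zeta_\ell/8}\le(1-t^24^{-\ell}/64)^{-1}$, and the product of these bounds is at most $2$. Hence $\mathbb P(Z>t)\le2e^{-t^2/16}$.

The function $\psi(t)=-\log\mathbb P(Z>t)$ is convex. The first bound gives $\psi'(t)\le\psi(2t)/t\le Ct$ for $t\ge1$. Thus $\psi'(t)\le C(1+t)$ for all $t\ge0$.

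Let $\psi_0$ be the corresponding Gaussian function, and define $\Psi$ by $\psi_0\circ\Psi=\psi$. For $s\ge0$ we have $\psi_0'(s)\ge c(1+s)$ and $\psi_0(s)\le C(1+s)^2$. The second tail bound therefore gives $1+\Psi(t)\ge c(1+t)$. So $\Psi'=\psi'/\psi_0'(\Psi)\le C$ on $[0,\infty)$. Finally, $\Psi$ is odd. ∎

In the remaining lemmas, the variables are finitely many, independent, and have log-concave densities. Let $g^{(i)}$ denote $g$ with variable $i$ resampled. If that variable has standard deviation at most $\sigma$, the one-dimensional Cheeger inequality of Bobkov [18] gives
$$\mathbb E|g-g^{(i)}|\le C\sigma\,\mathbb E|\partial_ig|.\tag{B.1}$$
Write $g=\sum_Sg_S$ for the orthogonal Efron–Stein decomposition.

**Lemma B.2 (Interaction Order).** Suppose all standard deviations are at most $\sigma$ and $g$ is $1$-Lipschitz. Then for every integer $r\ge1$,
$$t_r:=\sum_{|S|\ge r}\|g_S\|^2\le C\sigma^2/r^2.$$
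In particular, $\operatorname{Var}g\le C\sigma^2$.

*Proof.* Let $A=\max_rr^2t_r$, which is finite. Let $N$ be the averaging operator that resamples each variable independently with probability $1/r$. It preserves Lipschitz constants and multiplies $g_S$ by $(1-1/r)^{|S|}$.

Thus $h=(I-N)^2g$ is $4$-Lipschitz. Summation by parts gives
$$\|h\|^2\le\sum_S\min\{1,|S|/r\}^4\|g_S\|^2\le r^{-4}\sum_{a\le r}4a^3t_a\le4A/r^2.$$
Now use $(s-t)^2\le2\big|s|s|-t|t|\big|$ and apply (B.1) to $h|h|$:
$$c\,r\,t_r\le\sum_S|S|\,\|h_S\|^2=\tfrac12\sum_i\mathbb E(h-h^{(i)})^2\le C\sigma\,\mathbb E\big[|h|\,\|\nabla h\|_1\big]\le C\sigma\sqrt A/r.$$
Hence $A\le C\sigma\sqrt A$. ∎

**Cell Bases.** Divide the range of variable $v$ into $q_v\ge3$ intervals of equal probability, called cells. Choose an orthonormal basis $\phi_{v,0}=1,\phi_{v,1},\dots$ of the functions that are constant on cells. Let $\hat g(\alpha)$ be the coefficients of $g$ in the product system. Define the weight
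$$w(\alpha)=\sum_{v:\,\alpha_v\ne0}\log q_v.$$
For an array, $\|\cdot\|_{[\eta]}$ denotes the $\ell_p$ norm with $1/p=1/2+\eta$. It increases with $\eta$.

The resampling chain on $q$ equally likely points has log-Sobolev constant $(1-2/q)/\log(q-1)$ [19]. Its hypercontractive inequality tensorizes, and conditioning on cells contracts $L^p$. Hence, for $0\le\eta\le1/4$ and $1/p=1/2+\eta$,
$$\sum_\alpha e^{-C\eta w(\alpha)}\hat g(\alpha)^2\le\|g\|_{L^p}^2.\tag{B.2}$$

**Lemma B.3 (Splitting).** Split the variables into $A$ and $A'$. Let $\mathcal I,\mathcal I'$ be sets of indices on these two parts, and let $\mathbf c$ be the matrix $\hat g(\alpha,\alpha')$ on $\mathcal I\times\mathcal I'$. Let $X(\eta)$ be the $[\eta]$-norm of its Euclidean row norms. Define $Y(\eta)$ in the same way from columns.

(i) For $0<\vartheta<1$, provided all the parameters below are at most $1/4$,
$$\|\mathbf c\|_{[\eta]}\le X(\eta/\vartheta)^\vartheta\,Y\big(\eta/(1-\vartheta)\big)^{1-\vartheta}.$$

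(ii) Suppose $\eta\le1/4$ and $\eta w\le1$ on $\mathcal I'$. Let $g_\zeta$ be $g$ with the variables of $A'$ fixed at $\zeta$. Then
$$X(\eta)^2\le C\,\mathbb E_\zeta\|\hat g_\zeta\mathbf 1_{\mathcal I}\|_{[\eta]}^2.$$
The symmetric statement holds for $Y$.

*Proof.* (i) Apply Hölder's inequality in each index. One factor is $X(\eta/\vartheta)^\vartheta$. The other is the power $1-\vartheta$ of the $\ell_2$ norm of the rows' $[\eta/(1-\vartheta)]$-norms. By Minkowski's inequality, this norm is at most $Y(\eta/(1-\vartheta))$.

(ii) Row $\alpha$ consists of coefficients of $\zeta\mapsto\hat g_\zeta(\alpha)$. By (B.2), its Euclidean norm is at most $C(\mathbb E_\zeta|\hat g_\zeta(\alpha)|^p)^{1/p}$. Sum the $p$-th powers over $\alpha$ and apply Jensen's inequality, using $p\le2$. ∎

**Lemma B.4 (One Layer).** Suppose each variable has standard deviation at most $\sigma$ and has $q$ cells. Let $\hat g_a$ be the array of coefficients whose index has exactly $a$ nonzero entries. There is an absolute constant $b$ such that every $1$-Lipschitz $g$ satisfies
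$$\|\hat g_a\|_{[\eta_a]}\le C\sigma a^b\quad(a\ge1),\qquad\text{where }\eta_a=\frac1{4a\log q}.$$

*Proof.* Put $S(g)=\sum_{a\ge1}a^{-2b}\|\hat g_a\|_{[\eta_a]}^2$. Let $S^*$ be its supremum over all $1$-Lipschitz functions of any subset of the variables. There are finitely many coefficients, so $S^*<\infty$ by Lemma B.2.

*The term $a=1$.* Its $\ell_2$ norm is at most $C\sigma$. Each one-variable basis function is bounded by $\sqrt q$. So (B.1) bounds the $\ell_1$ norm by
$$Cq^{3/2}\sigma\sum_i\mathbb E|\partial_ig|\le Cq^{3/2}\sigma.$$
Interpolation gives $\|\hat g_1\|_{[\eta_1]}\le Cq^{3\eta_1}\sigma\le C\sigma$.

*The terms $a\ge2$.* Split the variables uniformly at random. Call $(r,s)$ balanced for $a$ if $r+s=a$ and $r,s\le3a/4$. A support of size $a$ has a balanced split with probability at least $1/5$. This follows from Chebyshev's inequality for $a\ge5$ and by inspection for $a=2,3,4$.

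Let $\hat g_{r,s}$ be the block of coefficients with split $(r,s)$. Let $X_{rs}=X(\eta_r)$ and $Y_{rs}=Y(\eta_s)$ be its mixed norms. With sums over balanced pairs,
$$\|\hat g_a\|_{[\eta_a]}^2\le C\,\mathbb E\sum_{(r,s)}\|\hat g_{r,s}\|_{[\eta_a]}^2\le C\,\mathbb E\sum_{(r,s)}(X_{rs}^2+Y_{rs}^2).$$
The first step uses Jensen's inequality. It also passes from an $\ell_p$ sum to an $\ell_2$ sum over at most $a$ blocks, at cost $a^{\eta_a}\le2$. The second step is Lemma B.3(i) with $\vartheta=r/a$.

Balanced pairs have $s\le3r$. For fixed $r$, Minkowski's inequality bounds $\sum_{s\le3r}X_{rs}^2$ by the squared mixed norm of the union of these blocks. Since $\eta_r\cdot3r\log q\le1$, Lemma B.3(ii) gives
$$\sum_{s\le3r}X_{rs}^2\le C\,\mathbb E_\zeta\|(\hat g_\zeta)_r\|_{[\eta_r]}^2.$$
The same holds for $Y$. Restrictions of $g$ are $1$-Lipschitz, and $a^{-2b}\le(3/4)^{2b}r^{-2b}$. Summing over $a$ gives
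$$S^*\le C\sigma^2+C(3/4)^{2b}S^*,$$
where $C$ does not depend on $b$. Choose $b$ so that the last coefficient is at most $1/2$. ∎

### B.2 Main Proof

Round $k$ down to a power of two, and then round $U$ up to a power of two, $U=2^L\le k$. This changes only the constants. Note that $\log k\le CU^{1/3}$.

Apply Lemma B.1 to each coordinate, and merge all layers $\ell\ge L$ into one layer numbered $L$. Then $g$ becomes a function $F$ of independent log-concave variables $\zeta_{i\ell}$, with $i\le D$ and $0\le\ell\le L$. Variables in layer $\ell$ have standard deviation at most $C2^{-\ell}$. After division by a constant, $F$ is $1$-Lipschitz in each layer when the others are fixed.

For a layer $\ell$, write $j=L-\ell$, and set
$$q_\ell=\lceil k^4e^{2\cdot4^\ell}\rceil,\qquad k_\ell=(j+1)k2^{-\ell}.$$
Use $q_\ell$ cells in layer $\ell$. Call an index *admissible* if it has at most $k_\ell$ nonzero entries in each layer $\ell$. Let $\Pi$ be the projection onto the admissible basis functions.

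**Step 1: Truncation.** We show that $\|F-\Pi F\|\le C/k$. The operator $\Pi$ is a product of commuting orthogonal projections, so it suffices to add their squared errors.

By Lemma B.2, limiting the interaction orders costs at most
$$\sum_\ell C4^{-\ell}k_\ell^{-2}\le Ck^{-2}\sum_j(j+1)^{-2}\le Ck^{-2}.$$

For $\ell<L$, the density of the layer is at least $e^{-4^\ell}/2$ on its support. Its cells therefore have length at most $2k^{-4}$. Apply the variance bound of Lemma B.2 within each product of cells. Discretizing these layers costs at most $CLk^{-8}$.

For layer $L$ there are two cases. If $U=k$, even averaging out the whole layer costs only $C/k^2$. If $U<k$, then $U^2\ge\log D$, so $q_L\ge k^4D^2$. Let $\zeta,\zeta'$ be copies of one variable of this layer that are independent given a common cell. Clipping at $\pm R$ and using the bounded fourth moment gives
$$\mathbb E(\zeta-\zeta')^2\le C(R^2/q_L+R^{-2}).$$
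Take $R=q_L^{1/4}$. By the Efron–Stein inequality, the cost is at most $CDq_L^{-1/2}\le C/k^2$.

**Step 2: Choice of Exponents.** The weight of an admissible index in layer $\ell$ is at most
$$w_\ell:=k_\ell\log q_\ell\le C(j+1)kU\big(2^{-j}+2^jU^{-2}\log k\big)\le CkU2^{-j/2}.$$
The last step uses $2^j\le U$ and $\log k\le CU^{1/3}$. For a small absolute constant $c_1$, the numbers
$$\bar\eta_\ell=\frac{c_12^{j/2}}{kU}\qquad\text{satisfy}\qquad\bar\eta_\ell\sum_{\ell'\le\ell}w_{\ell'}\le\frac1{16}.\tag{B.3}$$
Let $\vartheta=1-2^{-1/2}$. Then $\bar\eta_\ell/(1-\vartheta)=\bar\eta_{\ell-1}$ and $\bar\eta_\ell/\vartheta\le1/(4w_\ell)$.

**Step 3: Combining the Layers.** Write $F=\mathbb EF+\sum_{\nu=0}^LG_\nu$, where
$$G_\nu=\mathbb E[F\mid\text{layers}\le\nu]-\mathbb E[F\mid\text{layers}<\nu].$$
Fix $\nu$. The function $G_\nu$ is $2$-Lipschitz in each layer, and $\|G_\nu\|\le C2^{-\nu}$ by Lemma B.2. For $\ell\le\nu$, define two quantities.

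- Fix the layers above $\ell$, expand $G_\nu$ in the remaining layers, and take the $[\bar\eta_\ell]$-norm of the admissible coefficients. Let $N_\ell$ be its root mean square over the fixed variables.
- Fix all layers except $\ell$, expand $G_\nu$ in layer $\ell$, and take the $[\bar\eta_\ell/\vartheta]$-norm of the admissible coefficients. Let $R_\ell$ be its root mean square.

Put $\kappa=k/U$ and $\mu_\ell=k^{-1}(4^j\kappa)^{b+2}$. We have $k_\ell\le4^j\kappa$ and $2^{-\ell}=2^j\kappa/k$. Apply Lemma B.4 to each order $1\le a\le k_\ell$, and add the constant coefficient:
$$R_\ell\le\|G_\nu\|+C2^{-\ell}k_\ell^{b+1}\le C\mu_\ell.$$

Next apply both parts of Lemma B.3, splitting layer $\ell$ from the lower layers. Their hypotheses follow from (B.3). Hölder's inequality over the higher layers then gives
$$N_\ell\le C R_\ell^{\vartheta}N_{\ell-1}^{1-\vartheta},\qquad N_0\le R_0.$$
Since $\mu_{\ell-1}=4^{b+2}\mu_\ell$, the ratios $\rho_\ell=N_\ell/\mu_\ell$ satisfy $\rho_0\le C$ and $\rho_\ell\le C\rho_{\ell-1}^{1-\vartheta}$. They are therefore bounded by an absolute constant. In particular, the coefficients of $\Pi G_\nu$ have $[\bar\eta_\nu]$-norm $N_\nu\le C\mu_\nu$.

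**Step 4: Keeping the Largest Coefficients.** Removing the $M$ largest entries of an array $\mathbf c$ leaves Euclidean norm at most $M^{-\eta}\|\mathbf c\|_{[\eta]}$. Take
$$M=\big\lceil\exp\big((b+2)c_1^{-1}kU\log(e\kappa)\big)\big\rceil.$$
With $j=L-\nu$, keeping $M$ terms of $\Pi G_\nu$ leaves an error of at most
$$C\mu_\nu(e\kappa)^{-(b+2)2^{j/2}}\le Ck^{-1}\big(4^je^{-2^{j/2}}\big)^{b+2}.$$
These errors sum to at most $C/k$. Thus $F$ is within $C/k$ of a combination of at most $(L+1)M+1$ admissible basis functions.

**Step 5: Return to Gaussian Space.** Each of these functions involves at most $s=\sum_\ell k_\ell\le2(L+1)k$ values of $i$. Take the conditional expectation given the Gaussian vector. This does not increase the error. By independence across $i$, each basis function becomes a function of at most $s$ Gaussian coordinates.

Now project onto polynomials of degree at most $k^2$. This adds an error of at most $1/k$, because
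$$\sum_\alpha|\alpha|\langle g,H_\alpha\rangle^2=\mathbb E\|\nabla g\|_2^2\le1.$$
Each summand then has at most $(k^2+1)^s$ Hermite terms. Finally,
$$s\log(k^2+1)\le Ck(1+\log U)U^{1/3}\le CkU,$$
which gives the stated count. ∎

## C Proofs of the Approximation Results

### C.1 Proof of Proposition 3.2

**Lemma C.1 (Gradient Decay).** If $\beta\ge1$, Assumption 2.1 implies $\|\nabla f\|_2^2\le CD^\theta$ everywhere.

*Proof.* We use a Landau–Kolmogorov argument along sparse directions. Fix a point $z$ and take the $s$ coordinates with the largest $|\partial_if(z)|$. For each, choose a direction $v_i\in\{\pm1\}$ in which one can move a distance $1/2$ within the domain. Divide these coordinates into two groups according to the sign of $v_i\partial_if(z)$.

For one group, set all other entries of $v$ to zero and let $\phi(t)=f(z+tv)$. Then
$$|\phi^{(m)}(t)-\phi^{(m)}(0)|\le Bs^mt^\gamma.$$
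So the degree-$m$ Taylor polynomial of $\phi$ at $0$ is bounded by $2B$ on $[0,s^{-m/\beta}/2]$. Equivalence of norms on polynomials of degree $m$ gives $|\phi'(0)|\le Cs^{m/\beta}$.

Adding the two groups, the $s$ largest entries of $|\nabla f|$ sum to at most $Cs^{m/\beta}$. Hence the $s$-th largest is at most $Cs^{-\gamma/\beta}$. Since $2\gamma<\beta$, the squares sum to at most $CD^{1-2\gamma/\beta}=CD^\theta$. ∎

**Case $\beta\ge1$.** Since $\Phi'\le1$, Lemma C.1 also holds in the coordinates $(x,\bar y)$. Keep all Hermite terms of degree at most $K=\lfloor\delta\lambda/\log(D+1)\rfloor$. There are at most $(D+1)^K\le e^{\delta\lambda}$ of them. The squared error is at most $CD^\theta/(K+1)\le C_\delta\varepsilon^2$.

**Case $\beta<1$.** Let $k=c_\delta\varepsilon^{-1/\beta}$, with $c_\delta\le1$ small. Then $k\le\lambda/V$. If $k<2$, take $h=1$. Otherwise, in the coordinates $(x,\bar y)$, define
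$$g(z)=\inf_{z'}\big\{f(z')+Bk^{1-\beta}\|z-z'\|_\infty\big\}.$$
This function is $Bk^{1-\beta}$-Lipschitz. Since $r^\beta\le k^{-\beta}+k^{1-\beta}r$, it satisfies $0\le f-g\le Bk^{-\beta}$. Theorem 3.1 gives a polynomial of degree at most $\lambda^2$ within $Ck^{-\beta}$ of $f$.

In either case of the definition of $V$, we have $U\le V$. The function $U\log(ek/U)$ increases on $(0,k]$, so
$$kU\log(ek/U)\le kV\log(e\lambda/V^2)=c_\delta\lambda.$$
For small $c_\delta$, the polynomial thus has at most $e^{\delta\lambda}$ terms. Replacing its coefficients by those of $f$ can only reduce the error. ∎

### C.2 Proof of Theorem 3.3

Here $\frac34\log n\le\lambda\le\log n$. Take $h$ from Proposition 3.2 with $\delta=1/160$. It has $M\le W^{1/4}$ terms. It involves a set $J$ of at most $M\lambda^2\le W^{1/2}$ coordinates.

**Step 1: From Density to Score.** Fix $\tau$. Write $f_t=Q_tf^\tau$, $h_t=Q_th^\tau$ and $e_t=f_t-h_t$, where $h^1=h$ and $h^0=\mathbb E_yh$. Gradients in this step are in $x$, and expectations are Gaussian.

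Let $\tilde u=\nabla h_t/\operatorname{clip}_{[c_0,B]}(h_t)$. Then
$$\|\tilde u-u^\star\|_2\le c_0^{-1}\|\nabla e_t\|_2+c_0^{-2}|e_t|\,\|\nabla f_t\|_2.$$
The Hermite expansion gives $\int_0^\infty\mathbb E\|\nabla e_t\|_2^2\,dt\le\|f-h\|^2$. For the second term, Gaussian integration by parts gives
$$\begin{aligned}\frac d{dt}\mathbb E[f_t^2e_t^2]&=-\mathbb E\big[e_t^2\|\nabla f_t\|_2^2+4f_te_t\nabla f_t\cdot\nabla e_t+f_t^2\|\nabla e_t\|_2^2\big]\\&\le-\tfrac12\mathbb E\big[e_t^2\|\nabla f_t\|_2^2\big]+7B^2\,\mathbb E\|\nabla e_t\|_2^2.\end{aligned}$$
Integrating in time yields
$$\int_{t_0}^T\mathbb E\big[e_t^2\|\nabla f_t\|_2^2\big]dt\le16B^2\|f-h\|^2.$$
Since $p_t\le B\varphi$, we obtain $\mathcal R(\tilde u)\le C\varepsilon^2$.

Differentiating the Gaussian kernel gives $\|u^\star\|_2\le B/(c_0\sigma_t)\le W^{1/2}$ for $t\ge t_0$ and large $n$. We may therefore clip each entry of $\tilde u$ to $[-W^{1/2},W^{1/2}]$ without increasing the risk. Only entries in $J$ are nonzero, so the $\ell_1$ norm is then at most $W$.

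**Step 2: Collecting the Coordinates.** For $|v|\le W$ and integers $j,j'$,
$$v\,\mathbf 1\{j=j'\}=\mathrm{ReLU}(v-W|j-j'|)-\mathrm{ReLU}(-v-W|j-j'|).$$
Reserve one channel for each coordinate in $J$, one for $e^{-t/2}$ and one for $\tau$. By this identity, the first token-wise network writes each value into its channel at the token that holds it, and writes zero at all other tokens. It also keeps the position $j$.

Set $W_K=W_Q=0$, so that attention averages the tokens. Let $W_OW_V$ multiply these averages by the number of tokens and write them into unused channels. Every token now holds all the required values.

**Step 3: Arithmetic.** The function $h_t$ and its derivatives are polynomials in the collected values. The Hermite recurrence computes them by an arithmetic circuit of size $M^2\lambda^C$ and depth $\lambda^C$. On inputs in $[-W,W]$, all intermediate values are at most $\exp(\lambda^C)$.

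Clipping is exact with ReLU units. For the reciprocal on $[c_0,B]$, use $\lambda^C$ terms of the series $1/s=B^{-1}\sum_i(1-s/B)^i$. The whole circuit amplifies gate errors by at most $\exp(\lambda^C)$, for a larger $C$.

Multiplication on $[-R,R]^2$ can be approximated to accuracy $\epsilon'$ by a ReLU network with $O(\log(R/\epsilon'))$ units and weights $O(R^2)$ [20]. Substitute such a network for every product. This computes each clipped entry of $\tilde u$ within $1/W$, using width $M^2\lambda^C$, depth $\lambda^C$ and weights at most $\exp(\lambda^C)$. Clip the entries again, and route them to their tokens with the identity of Step 2. For large $n$, the resulting network $u$ lies in $\mathcal T_W$.

Input clipping changes a coordinate in $J$ with probability at most $CWe^{-W^2/2}$. Both $u$ and $u^\star$ have Euclidean norm at most $W$. Hence $\mathcal R(u)\le C\varepsilon^2+CT/W\le C\varepsilon^2$. ∎

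## D Proof of Theorem 3.4

**Step 1: Covering Number.** Inputs are bounded by $D+W+3$. Each ReLU layer increases sizes and perturbations by a factor of at most $(De^W)^C$. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. The attention layer therefore contributes a fixed power of its input size, its weights and the number of tokens.

It follows that the map from parameters to $u$, in the norm $\sup\|u\|_1$, is $(De^W)^{CW}$-Lipschitz. There are $O(W^3)$ parameters. So $\mathcal T_W$ contains a $1/n$-net of size $\mathcal N$ with $\log\mathcal N\le CW^5\log D$.

**Step 2: Score Estimation.** After removing a term that does not depend on $u$, the loss (2.1) is
$$\ell_u(x_0,y)=\int_{t_0}^T\mathbb E_{\tau,\xi}\big[\|u\|_2^2+2\langle u,\xi/\sigma_t-x_t\rangle\big]dt.$$
Let $\Gamma=CTW(\sqrt{\log D}+\|x_0\|_\infty)$. By the duality of $\ell_1$ and $\ell_\infty$,
$$|\ell_u-\ell_{u'}|\le\Gamma\sup\|u-u'\|_1,\qquad|\ell_u|\le W\Gamma.$$
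Since $p_0\le B\varphi$, we have $\mathbb E\Gamma^2\le CT^2W^2\log D$. Symmetrization and the maximal inequality for a finite class give
$$\mathbb E\sup_u\Big|\frac1n\sum_{i}\ell_u(x_{0,i},y_i)-\mathbb E\ell_u\Big|\le\frac{CTW^{9/2}\log D}{\sqrt n}\le Cn^{-1/8}.$$
With Theorem 3.3, this gives $\mathbb E\mathcal R(\hat u)\le C\varepsilon^2$.

**Step 3: Distribution Estimation.** Compare the sampler with the true reverse process started from $p_T$. Their drifts differ by $\hat u-u^\star$ at $\tau=1$. This difference is bounded, so Girsanov's theorem applies. Since $\tau=1$ has probability $1/2$,
$$\mathbb E_y\,\mathrm{KL}\big(P_{t_0}(\cdot|y)\,\|\,\hat P_{t_0}(\cdot|y)\big)\le\|Q_Tf-1\|^2+\mathcal R(\hat u)\le B^2e^{-T}+\mathcal R(\hat u).$$
The first term bounds the initial KL divergence by the $\chi^2$ divergence.

With $h$ from Proposition 3.2, early stopping costs at most
$$\|f-Q_{t_0}f\|\le2\|f-h\|+\lambda^2t_0\|h\|\le C\varepsilon$$
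in average total variation. Pinsker's inequality and the triangle inequality finish the proof. ∎

## E Proofs of the Minimax Results

### E.1 Upper Bound in Theorem 3.5

If $\lambda=10$, then $\varepsilon\ge1/10$ and the bound is trivial. Otherwise $(\log D)/n=e^{-\lambda}$.

Apply Proposition 3.2 with $\delta=1/4$. Each Hermite index has at most $(D+1)^{\lambda^2}$ possible values. Discretize the coefficient vector, which has norm at most $B$, at Euclidean scale $1/\lambda$. This covers the joint laws of $(x_0,y)$ by $\mathcal N$ total variation balls of radius $C\varepsilon$, where
$$\log\mathcal N\le Ce^{\lambda/4}\lambda^2\log D.$$
After doubling the radius, the centers may be taken in the class.

For a cover of radius $r$, the minimum distance estimator has expected error at most $C(r+\sqrt{\log(2\mathcal N)/n})$ [21]. Here this is at most $C(\varepsilon+\lambda e^{-3\lambda/8})\le C\varepsilon$. All laws in the class have the same label marginal, so joint total variation equals our loss. ∎

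### E.2 Lower Bounds in Theorem 3.5

Split $x=(x',x'')$ into $d'=\lceil d_x/2\rceil$ and $d''=\lfloor d_x/2\rfloor$ coordinates. We take $C_0$ large. Our densities do not depend on $y$.

**Lemma E.1 (Address Families).** Let $M\ge e^{2\lambda}$. Let $\phi_1,\dots,\phi_M:\mathbb R^{d'}\to[0,1]$ be positive on disjoint sets, each with Gaussian mean at least $a/M$. Let $u_1,\dots,u_{d''}$ be unit vectors in $\mathbb R^{d''}$ with pairwise inner products at most $1/2$. Suppose that
$$f_\iota(x)=1+\sum_{j=1}^M\phi_j(x')\sin\langle u_{\iota_j},x''\rangle$$
satisfies Assumption 2.1 for every $\iota\in\{1,\dots,d''\}^M$. Then $\mathfrak R\ge ca$.

*Proof.* Each $f_\iota$ has Gaussian mean one, because sine is odd.

A Hamming ball of radius $M/2$ contains at most $2^M(d'')^{M/2}$ words. So greedy selection gives a set $\Omega$ of at least $(d'')^{M/4}$ words at mutual distance at least $M/2$. Since $d''\ge\sqrt D$,
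$$\log|\Omega|\ge\tfrac18e^{2\lambda}\log D\ge\tfrac18e^{10}n.$$

For standard Gaussians $G,G'$ with correlation $\rho\le1/2$,
$$2\,\mathbb E|\sin G-\sin G'|\ge\mathbb E(\sin G-\sin G')^2=2e^{-1}(\sinh1-\sinh\rho)\ge c.$$
Hence the laws indexed by $\Omega$ are $ca$-separated in total variation.

Each law has KL divergence at most $\|f_\iota-1\|^2\le1$ from the Gaussian. By Fano's inequality, every test has average error at least $1-(n+\log2)/\log|\Omega|\ge1/2$. This gives the claim. ∎

**Case $\beta<1$.** Choose $r$ disjoint groups of $g$ coordinates of $x'$, where
$$g=\min\big\{\lfloor D/(16\lambda)\rfloor,\lceil e^\lambda\rceil\big\},\qquad r=\lceil2\lambda/\log g\rceil.$$
They fit, since $g\ge2$, $r\le4\lambda$ and $rg\le D/4\le d'$.

The *address* of $x'$ lists the position of the largest coordinate in each group. There are $M=g^r\ge e^{2\lambda}$ addresses. Let $\Delta(x')$ be the minimum, over groups, of the gap between the two largest coordinates. It is $2$-Lipschitz.

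Given the second largest value $Y$ in a group, the largest is a Gaussian conditioned to exceed $Y$. The Gaussian hazard rate at $t$ is at most $C(1+t_+)$, and $\mathbb EY_+\le C\sqrt{\log g}$. Thus $\mathbb P(\Delta<\delta)\le Cr\delta\sqrt{\log g}$ for $\delta\le1$. Choose $\delta=c/(r\sqrt{\log g})$ so that this probability is at most $1/2$. Then
$$\delta\ge c\,\frac{\sqrt{\log g}}\lambda\ge c\,\frac{\sqrt{\min\{\lambda,\log(D/\lambda)\}}}\lambda.$$

Let the $u_i$ be the coordinate vectors, and put
$$\phi_j=c_*\min\{\Delta,\delta\}^\beta\,\mathbf 1\{\text{address}=j\}.$$
By symmetry, each $\phi_j$ has mean at least $c_*\delta^\beta/(2M)$.

Consider two points at $\ell_\infty$ distance $s$. If they have the same address, their values of $f_\iota$ differ by at most $4c_*s^\beta$. Otherwise the segment between them contains a tie. Then $\Delta\le2s$ at both points, and the same bound holds. So Assumption 2.1 holds for small $c_*$, and Lemma E.1 gives $\mathfrak R\ge c\delta^\beta$.

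**Case $\beta\ge1$.** Let $M=2^{\lceil3\lambda\rceil}$. By the Gilbert–Varshamov bound for linear codes, there is a subgroup $\mathcal C\subset\{\pm1\}^{d'}$ of size $M$ whose distinct elements have inner product at most $d'/2$. Likewise, choose the $u_i$ in $\{\pm1/\sqrt{d''}\}^{d''}$. For $v\in\mathcal C$, define
$$\pi_v(x')=\frac{e^{\omega\langle v,x'\rangle}}{\sum_{v'\in\mathcal C}e^{\omega\langle v',x'\rangle}},\qquad\omega=12\sqrt{2\log M/d'}.$$
For large $C_0$ we have $1/\sqrt{d''}\le\omega\le1$.

The Gaussian maximal inequality and integration by parts give
$$\sqrt{2d'\log M}\ge\mathbb E\sum_v\pi_v\langle v,x'\rangle=\omega\,\mathbb E\Big[d'-\Big\|\sum_v\pi_vv\Big\|_2^2\Big]\ge\frac{\omega d'}2\,\mathbb E\big[1-\max_v\pi_v\big].$$
The last expectation is therefore at most $1/6$. So $\max_v\pi_v\ge2/3$ with probability at least $1/2$.

Fix a smooth $\chi:[0,1]\to[0,1]$ that vanishes on $[0,0.55]$ and equals one on $[2/3,1]$. Put $\phi_v=a\chi(\pi_v)$. These functions have disjoint supports. Sign changes by elements of $\mathcal C$ permute them transitively, so each has mean at least $a/(2M)$.

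We have $\partial_i\pi_v=\omega\pi_v(v_i-\sum_{v'}\pi_{v'}v'_i)$. Repeated differentiation and the disjoint supports give
$$|\partial^\alpha(f_\iota-1)|\le Ca\,\omega^{|\alpha|}\qquad(|\alpha|\le m+1).$$
For $|\alpha|=m$ and points at $\ell_\infty$ distance $s$, the values of $\partial^\alpha f_\iota$ therefore differ by at most
$$Ca\,\omega^m\min\{1,D\omega s\}\le Ca\,\omega^\beta D^\gamma s^\gamma\le Ca\,(\lambda/D^\theta)^{\beta/2}s^\gamma.$$
Thus Assumption 2.1 holds with $a=c\min\{1,(D^\theta/\lambda)^{\beta/2}\}$, and Lemma E.1 applies. ∎

### E.3 Proof of Corollary 3.6

1. In this range, $\lambda$ and $\min\{\lambda,\log(D/\lambda)\}$ are both of order $\log n$. Apply Theorems 3.4 and 3.5.
2. If $\log D=o(n)$, then $\lambda\to\infty$ and $\mathfrak R\le C\lambda^{-\beta/2}\to0$. Otherwise, along a subsequence, $\lambda$ is bounded and $D\to\infty$. The lower bound then stays away from zero. The ratio bound follows from $\sqrt{\log D}\le\sqrt{\log(D/\lambda)}+\sqrt{\log\lambda}$.
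3. If $\log n\le D^\theta/C_0$ and $D$ is large, then $C_0\lambda\le D^\theta\le D$, so $\mathfrak R\ge c$. If $\log n\ge C\epsilon^{-2}D^\theta\log D$, Theorem 3.4 gives error at most $\epsilon$. ∎
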